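# Do We Need to Verify Step by Step Under a Time Limit? Three Phases of Outcome Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Rakhlin and Xie (2025) proved that total rewards are as useful as per-step rewards in offline reinforcement learning, up to polynomial factors in the horizon. Their theorem requires the data to cover the target policy at each time step separately. In a time-homogeneous MDP, process supervision needs less: each state-action pair only has to be covered at *some* time.

We determine the cost of outcome supervision under this pooled coverage. With $S$ states, two actions, horizon $H$, coverage coefficient $C$ and accuracy $\varepsilon$, let $K=2SC/\varepsilon$. The minimax sample complexity is $\exp\widetilde\Theta(\min\{H,\sqrt{KH}\})$ for $H\le S^2/100$, and $\exp\widetilde\Theta(\min\{H,K\})$ for $H\ge5S^2$. Process supervision is polynomial throughout. Thus the gap can be exponential with four states, and it is not monotone in the horizon. An exponential gap also appears when the labels of just two steps are merged, while randomizing the episode length removes it.

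## 1 Introduction

A reward model can be trained from a label on every step (process supervision) or from one label per episode (outcome supervision). Step labels are expensive (Uesato et al., 2022; Lightman et al., 2023), so it matters when they are needed. Jia, Rakhlin and Xie (2025), henceforth JRX, showed that they give at most a polynomial statistical advantage under state-action coverage.

JRX work with layered MDPs, in which a state belongs to a single time step. Many environments instead have fixed dynamics and rewards, and are stopped at a time limit. State-action coverage then has two meanings:

- *Layerwise coverage:* a pair used by the target policy at step $h$ appears in the data at step $h$.
- *Pooled coverage:* a pair used by the target policy appears in the data at any step.

Pooled coverage is what a replay buffer provides, and it suffices for process supervision. The theorem of JRX applies once the clock is added to the state, but it then needs layerwise coverage. This paper asks how much of the theorem survives under pooled coverage.

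### 1.1 Our Results

Let $C$ be the pooled coverage coefficient, $A$ the number of actions, and $K=SAC/\varepsilon$.

**(1)** We determine the minimax sample complexity of outcome supervision, up to a logarithmic factor in the exponent (Section 3). The lower bounds are for $A=2$.

| Horizon | Logarithm of the sample complexity |
|---|---|
| $H\le K$ | $\widetilde\Theta(H)$ |
| $K\le H\le S^2/100$ | $\widetilde\Theta(\sqrt{KH})$ |
| $H\ge\max\{K,5S^2\}$ | $\widetilde\Theta(K)$ |

**(2)** We show that every step must be verified (Section 4). If the rewards of any two steps are revealed only through their sum, exponentially many episodes can be necessary at constant $C$ and $\varepsilon$.

**(3)** We show that total rewards do suffice when the logged episodes have uniformly random lengths (Section 4).

The main technical tool is a pooled version of the Change of Trajectory Measure Lemma of JRX (Lemma 2).

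### 1.2 Notation

We write $c,c'$ for universal positive constants, and $\lesssim$ for inequality up to such a constant. The notation $\widetilde\Theta$ hides a factor $\log(HC/\varepsilon)$.

## 2 Background

### 2.1 Time-Homogeneous Markov Decision Processes

The MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. Its transition kernel $P$ and deterministic reward $r^\star(s,a)\in[0,1]$ do not depend on time. For a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ and a function $f$ of state-action pairs, let $f(\tau)=\sum_{h=1}^Hf(s_h,a_h)$.

Target policies are Markov and may depend on $h$. The logging policy $\mu$ is stationary. We write $d_h^\pi$ for the occupancy measure at step $h$, and set $J_r(\pi)=\mathbb E_\pi[r(\tau)]$ and $J=J_{r^\star}$.

The learner is given a class $\mathcal R\ni r^\star$ of at most $N$ reward functions, with $N\ge2$. Their returns lie in a common interval of length one.

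### 2.2 Outcome Supervision and Process Supervision

The data are $n$ independent trajectories from $\mu$. Process supervision labels a trajectory with all $H$ rewards. Outcome supervision labels it with the exact total $r^\star(\tau)$, as in JRX. To isolate the effect of the labels, we let the learner know $P$ and $\mu$.

Call $r\in\mathcal R$ *consistent* if it reproduces all observed labels. The least-squares estimator of JRX is consistent. A union bound gives the following.

**Fact 1.** If $n\ge\log(4N)/\delta_0$, then with probability at least $3/4$, every consistent $r$ mislabels a fresh episode with probability at most $\delta_0$.

### 2.3 Layerwise Coverage and Pooled Coverage

With $\bar d^\pi=\sum_{h=1}^Hd_h^\pi$, define
$$C_{\sf sa}(\pi)=\max_{h,s,a}\frac{d_h^\pi(s,a)}{d_h^\mu(s,a)},\qquad \bar C(\pi)=\max_{s,a}\frac{\bar d^\pi(s,a)}{\bar d^\mu(s,a)}\le C_{\sf sa}(\pi).$$
Theorem 1 of JRX estimates $J(\pi)$ within $\varepsilon$ from $O(H^3C_{\sf sa}(\pi)\log N/\varepsilon^2)$ outcomes. We study two tasks under $\bar C$, each to be solved with probability at least $3/4$:

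- *Evaluation:* estimate $J(\pi)$ within $\varepsilon$ for all $\pi$ with $\bar C(\pi)\le C$.
- *Optimization:* find $\hat\pi$ with $J(\hat\pi)\ge J(\pi)-\varepsilon$ for all such $\pi$.

Both tasks are solved once every consistent $r$ satisfies
$$\mathbb P_\pi\big(r(\tau)\ne r^\star(\tau)\big)\le\varepsilon\quad\text{whenever }\bar C(\pi)\le C.\tag{1}$$
For evaluation, output $J_r$ for any consistent $r$. For optimization, maximize the minimum of $J_r(\pi)$ over consistent $r$.

Under process supervision, Fact 1 shows that the pairs where a consistent $r$ is wrong have $\bar d^\mu$-mass at most $H\delta_0$. Their $\bar d^\pi$-mass is then at most $CH\delta_0$. Hence
$$n=O(CH\log N/\varepsilon)\tag{2}$$
episodes suffice for (1).

## 3 Outcome and Process Supervision: Different Statistical Guarantees

### 3.1 The Cost of Learning from Total Reward

For either task, let $n^\star$ be the minimax number of outcome-labeled episodes, over all instances with at most $S$ states and $A$ actions.

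**Theorem 1.** *Let $S\ge4$, $C\ge2$ and $\varepsilon\le1/6$, and let $H$ and $C/\varepsilon$ exceed a sufficiently large universal constant. Put $K=SAC/\varepsilon$ and*
$$\psi=\begin{cases}\min\{H,\sqrt{KH}\}&\text{if }H\le S^2/100,\\ \min\{H,K\}&\text{if }H\ge5S^2.\end{cases}$$
*For both tasks,*
$$\exp(c\psi)\le n^\star\le\exp\big(c'\psi\log(HC/\varepsilon)\big)\log N.$$
*The lower bound holds with $A=N=2$, and the upper bound holds for all $A$ and $N$. For $S^2/100<H<5S^2$, the upper bound holds with the first expression for $\psi$ and the lower bound with the second.*

The proof is deferred to Appendix A. The theorem has two notable consequences.

**Exponential dependence on coverage.** With four states, outcome supervision needs $\exp(c\min\{H,C/\varepsilon\})$ episodes, in contrast with (2). So $C_{\sf sa}$ cannot be replaced by $\bar C$ in the theorem of JRX at any polynomial price, whatever estimator is used.

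**Longer episodes can be easier.** Fix $C$ and $\varepsilon$. Then $\log n^\star$ is $\widetilde\Theta(S)$ at $H=S$. It rises to $\widetilde\Theta(S^{3/2})$ at $H=\lfloor S^2/100\rfloor$, and falls back to $\widetilde\Theta(S)$ at $H=5S^2$.

For evaluation, the hard returns lie in $[0,1]$, exactly as in JRX. For optimization they lie in $[H/2-1/2,H/2+1/2]$. We do not claim the optimization lower bound when nonnegative rewards must also sum to at most one.

### 3.2 Change of Trajectory Measure under Pooled Coverage

The upper bounds rest on the following lemma.

**Lemma 2.** *Let $H\ge2$, $\varepsilon\le1/2$ and $\bar C(\pi)\le C$, and let $f$ be any real function of state-action pairs. Then*
$$\mathbb P_\mu(f(\tau)\ne0)\le\delta_0\quad\Longrightarrow\quad\mathbb P_\pi(f(\tau)\ne0)\le\varepsilon$$
*for each of the following choices of $\delta_0$:*

*(a) $\log(1/\delta_0)=c'H\log(HC/\varepsilon)$;*

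*(b) $\log(1/\delta_0)=c'\sqrt{KH}\log(HK)$;*

*(c) $\log(1/\delta_0)=c'K\log H$, provided $H\ge\max\{5S^2,4K\}$.*

### 3.3 Proof Sketch

**Insight I: The time limit can separate two states that the data always see together.** Suppose $y$ is always followed by $y'$. Totals reveal which of the two carries a reward only when an episode reaches $y$ at the last step. A target policy can arrange this by stalling, using only well-covered pairs.

**Insight II: The clock can serve as memory.** Suppose a successful lap through a gadget takes $m+1$ steps and a failed lap takes $m$. For $L<m$, finishing a lap at time $L(m+1)$ certifies $L$ successes in a row. One gadget can therefore be reused about $\sqrt H$ times, which gives the exponent $\sqrt{KH}$. A concavity argument shows that no construction does substantially better.

**Insight III: This memory fails beyond $H\approx S^2$.** We embed a target trajectory in a longer run of $\mu$ and erase loops while preserving its length modulo some $m\le S$. We then pad it to length exactly $H$. The erasure takes place on $Sm$ vertices, but a determinant identity shows that it costs only $H^{O(S)}$ in probability.

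## 4 Partial Verification and Random Episode Lengths

### 4.1 Lower Bound for Merging Two Labels

One might hope to close the gap by labeling most of the steps. This does not work.

**Theorem 3.** *Let $H\ge7$ and $1\le i<j\le H$. Suppose all rewards are revealed, except that those of steps $i$ and $j$ are revealed only through their sum. There is an instance with $O(H^2)$ states, three actions and $N=2$, and a policy with $\bar C(\pi)\le448$, for which estimating $J(\pi)$ within $1/3$ requires $n\ge e^{(H-3)/8}$.*

### 4.2 Upper Bound for Random Lengths

Now suppose each logged episode is cut at an independent length drawn from a distribution $q$ on $\{1,\dots,H\}$. Only the total reward of the resulting prefix is revealed.

**Proposition 4.** *If $q$ has full support, then $O\big(C\log N/(\varepsilon\min_hq(h))\big)$ episodes suffice for both tasks. For uniform $q$ this matches (2). If $q(h)=0$ for some $h<H$, the lower bound of Theorem 3 applies.*

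Both proofs are in Appendix B.

## 5 Related Work

**Process vs. outcome supervision.** The closest works are JRX and Ren and Xie (2026), both of which assume layerwise coverage. Ren and Xie obtain matching polynomial rates for noisy outcome labels. Their exponential lower bound concerns a non-additive, all-success objective. Chen et al. (2025) separate the two kinds of supervision exponentially in the dimension, for online learning with generalized linear rewards. Our separation is offline, tabular and additive, with known dynamics. Kuba et al. (2024) learn additive objectives under local coverage, assuming bounded correlations between the summands.

**Pooled coverage.** Summing occupancies over time is standard in discounted offline RL (Rashidinejad et al., 2021; Xie et al., 2021) and in the time-homogeneous episodic setting (Yin and Wang, 2021). These works observe per-step rewards.

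**Time limits and reward shaping.** Our hard rewards in Theorem 1 differ by potential-based shaping (Ng et al., 1999). It is known that shaping can change the optimal policy when the final potential is nonzero (Grześ, 2017). Theorem 1 quantifies how well such a potential can be hidden from the data.

**Techniques.** Cycles of lengths $m$ and $m+1$ come from the extremal primitive matrix of Wielandt (1950). The determinant formula for loop erasure is classical (Wilson, 1996; Lawler and Limic, 2010, Chapter 9). Tracking a family of concave functionals along a chain is in the spirit of Lovász and Simonovits (1990). Claim 1 below is the zero-tolerance case of the "locking" argument of JRX.

## 6 Conclusion

Under a fixed time limit, the equivalence of outcome and process supervision depends on coverage at the right time steps. With pooled coverage alone, the gap is exponential and has three phases. We leave open the logarithmic factor in the exponent, the exact location of the drop near $H=S^2$, and the sharp dependence on $A$. Our upper bounds use exact totals, and their extension to noisy labels is also open.

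# Appendix

## A Missing Proofs in Section 3

In A.1–A.3, write $\bar d=\bar d^\mu$, $\delta=\mathbb P_\mu(f(\tau)\ne0)$, $z=1-1/H$ and $\Lambda=2K$. Let $M$ be the state transition matrix of $\mu$.

Running $\mu$ forever, define $\nu(s)=\sum_{h\ge1}z^{h-1}d_h^\mu(s)$. This measure has total mass $H$. Since $z^H\ge1/4$,
$$z\,\nu(s)\mu(a\mid s)\ge\bar d(s,a)/4.\tag{3}$$
Define $\operatorname{cost}(\tau)=\sum_h1/\bar d(s_h,a_h)$. Its mean under $\pi$ is at most $SAC$, so
$$\mathbb P_\pi(\operatorname{cost}(\tau)>\Lambda)\le\varepsilon/2.\tag{4}$$

### A.1 Proof of Lemma 2(a)

Coverage gives $d_h^\pi(s)\pi_h(a\mid s)\le C\bar d(s)\mu(a\mid s)$. Along a trajectory of $\pi$, therefore,
$$\frac{\pi_h(a_h\mid s_h)}{\mu(a_h\mid s_h)}\le Y_h:=\frac{C\bar d(s_h)}{d_h^\pi(s_h)},\qquad\mathbb E_\pi Y_h\le CH.$$
With probability at least $1-\varepsilon/2$, the average of the $Y_h$ is at most $2CH/\varepsilon$. By AM–GM, their product is then at most $(2CH/\varepsilon)^H$. Hence $\mathbb P_\pi(f(\tau)\ne0)\le\varepsilon/2+(2CH/\varepsilon)^H\delta$. ∎

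In particular, every trajectory that is possible under $\pi$ is possible under $\mu$.

### A.2 Proof of Lemma 2(b)

**Claim 1.** *Fix $\tau$. Suppose that for each $h$, the policy $\mu$ makes the transition $(s_h,a_h,s_{h+1})$ at step $h$ with probability at least $\eta>4\delta$. Then $f(\tau)=0$.*

*Proof.* Let $\beta=\delta/\eta<1/4$. For a run of $\mu$, let $U_h$ be the sum of $f$ before step $h$, and $V_h$ the remaining sum.

Given that the run is at $s_h$ at step $h$, these sums are independent, and $U_h+V_h\ne0$ with probability at most $\beta$. So there is a number $\Phi_h$ such that $U_h\ne\Phi_h$ with conditional probability at most $\beta$. Then $V_h\ne-\Phi_h$ with conditional probability at most $2\beta$. In particular, $\Phi_1=\Phi_{H+1}=0$.

Now condition on the whole transition at step $h$. By the Markov property, the bounds for $U_h$ and $V_{h+1}$ still hold, and the total is nonzero with probability at most $\beta$. As $4\beta<1$, we get $\Phi_h+f(s_h,a_h)-\Phi_{h+1}=0$. Summing over $h$ proves the claim. ∎

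It remains to show that a typical trajectory of $\pi$ satisfies this hypothesis. On states with $\nu(s)>0$, put
$$x_h(s)=z^{h-1}d_h^\mu(s)/\nu(s),\qquad F(s,s')=z\,\nu(s)M(s,s').$$
Along a trajectory of $\pi$, let $\theta_h=\min_{j\le h}x_j(s_j)>0$ and $\Delta_h=1-\theta_{h+1}/\theta_h$. Let $\bar\Delta_h$ be the conditional mean of $\Delta_h$ given the trajectory up to $(s_h,a_h)$.

**Claim 2.** *Almost surely, $\sum_h\bar\Delta_h\le8\sqrt{H\operatorname{cost}(\tau)}$.*

*Proof.* For $\theta>0$, the concave function $\phi_\theta(x)=x/(x+\theta)$ has tangent gap
$$D_\theta(x,y):=\phi_\theta(y)+\phi_\theta'(y)(x-y)-\phi_\theta(x)=\frac{\theta(x-y)^2}{(x+\theta)(y+\theta)^2}.$$
Let $\Psi_h(\theta)=\sum_s\nu(s)\phi_\theta(x_h(s))$, which lies in $[0,H]$.

We have $\nu(s')x_{h+1}(s')=\sum_sF(s,s')x_h(s)$ and $\sum_sF(s,s')\le\nu(s')$. So $x_{h+1}(s')$ is a weighted average of the values $x_h(s)$ and $0$. Averaging the tangent gaps with these weights cancels the linear term. Since $\phi_\theta(0)=0$, summing over $s'$ gives
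$$\Gamma_h(\theta):=\sum_{s,s'}F(s,s')D_\theta(x_h(s),x_{h+1}(s'))\le\Psi_{h+1}(\theta)-z\Psi_h(\theta)\le\Psi_{h+1}(\theta)-\Psi_h(\theta)+1.$$
Each $\Psi_h$ is nonincreasing in $\theta$, and $\theta_{h+1}\le\theta_h$. The sum therefore telescopes, giving $\sum_h\Gamma_h(\theta_h)\le2H$.

If $\Delta_h>0$, then $x_{h+1}(s_{h+1})=(1-\Delta_h)\theta_h<\theta_h\le x_h(s_h)$. The gap $D_\theta(x,y)$ increases in $x$ for $x\ge y$, so the gap at this transition is at least $\Delta_h^2/8$.

Keep only the terms of $\Gamma_h$ that come from $(s_h,a_h)$. By (3) and Jensen's inequality,
$$\Gamma_h(\theta_h)\ge\bar d(s_h,a_h)\,\bar\Delta_h^2/32.$$
Cauchy–Schwarz finishes the proof. ∎

Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_{j\le h}(\Delta_j-2\bar\Delta_j)$ is a supermartingale. Combine Markov's inequality with (4), Claim 2 and a union bound. With probability at least $1-\varepsilon$,
$$\operatorname{cost}(\tau)\le\Lambda,\qquad\sum_h\Delta_h\le16\sqrt{H\Lambda}+\log\frac4\varepsilon,\qquad\min_hP(s_{h+1}\mid s_h,a_h)\ge\frac\varepsilon{4SH}.$$

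Work on this event, and set $\gamma=\varepsilon/(16SH^2\Lambda)$. As $\bar d(s_h,a_h)\ge1/\Lambda$, inequality (3) gives
$$z\,\nu(s_h)\mu(a_h\mid s_h)P(s_{h+1}\mid s_h,a_h)\ge\gamma H.\tag{5}$$
Thus $x_{h+1}(s_{h+1})\ge\gamma x_h(s_h)$, and so $1-\Delta_h\ge\gamma$. By concavity of the logarithm and $\gamma\le1/2$, this implies $1-\Delta_h\ge\gamma^{2\Delta_h}$.

By (5) and $\theta_1\ge1/H$, the transition at step $h$ has probability under $\mu$ at least
$$\gamma H\theta_h\ge\gamma\,\theta_h/\theta_1\ge\eta:=\gamma^{1+32\sqrt{H\Lambda}+2\log(4/\varepsilon)}.$$
Since $K\ge S/\varepsilon$, we have $\log(1/\eta)\lesssim\sqrt{KH}\log(HK)$. Claim 1 now proves (b). ∎

### A.3 Proof of Lemma 2(c)

Here $H\ge\max\{5S^2,2\Lambda\}$ and $\Lambda\ge S$. Write $X\preceq Y$ for $X\le H^{O(\Lambda)}Y$.

A *walk* $w$ is a finite sequence of consecutive transitions $(s,a,s')$, and $|w|$ is their number. A *loop* is a walk that ends where it starts, possibly empty. Let $p(w)$ be the probability that $\mu$ follows $w$ from its first state, and define the *weight* $\operatorname{wt}(w)=z^{|w|}p(w)$. The walks from any given state have total weight $H$.

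A trajectory of cost at most $\Lambda$ visits a state $v$ with $\bar d(v)\ge H/\Lambda$. Fix such a state, and let
$$\mathcal E=\{\tau:\operatorname{cost}(\tau)\le\Lambda,\ \tau\text{ visits }v,\ f(\tau)\ne0\}.$$
By (4) and a union bound over $v$, it suffices to prove $\mathbb P_\pi(\mathcal E)\preceq\delta$.

**Claim 3 (loops for padding).** *There are a state $u$ and integers $1\le m\le S$ and $t_1,t_2\ge0$, with $t_1+t_2<H$, such that*
$$M^{t_1}(v,u),\ M^m(u,u),\ M^{t_2}(u,v)\ge H^{-3}.$$
*For every integer $0\le k<H/m$, there is an integer $j_0\ge0$ in $[k-8\Lambda,k]$ with $M^{j_0m}(v,v)\ge e^{-8\Lambda}/(8\Lambda+1)$.*

*Proof.* Since $\bar d(v)\ge2$, the chain started at $v$ returns within $H-1$ steps with probability at least $1/2$. Every returning walk repeats a state within its first $S$ steps. It therefore splits into a walk to some $u$, a loop of length $m\le S$, and a walk back to $v$. There are at most $S^3H$ choices of $(u,m,t_1,t_2)$. For one of them, the product of the three probabilities is at least $1/(2S^3H)\ge H^{-3}$.

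For the second statement, let $T$ be the return time to $v$ of the chain $M^m$. Put $b_j=M^{jm}(v,v)$ and $n_0=\lceil H/m\rceil$. Some residue class of times modulo $m$ carries at least $1/m$ of $\bar d(v)$, so $\sum_{j<n_0}b_j\ge H/(\Lambda m)$.

Summing the last-visit identity $\sum_{j\le i}b_j\,\mathbb P(T>i-j)=1$ over $i<2n_0$ gives
$$\sum_{d<n_0}\mathbb P(T>d)\le\frac{2n_0}{\sum_{j<n_0}b_j}\le4\Lambda.$$
In particular, $\mathbb P(T>d)\le1/2$ for $8\Lambda\le d<n_0$.

Start at $v$ with a time budget $k$. While the remaining budget $d$ is at least $8\Lambda$, require the next return to take at most $d$ steps of $M^m$. The budget strictly decreases. By induction on it, all requirements hold with probability at least
$$\prod_{8\Lambda\le d\le k}\big(1-\mathbb P(T>d)\big)\ge e^{-8\Lambda}.$$
The final budget takes at most $8\Lambda+1$ values, and one of them gives $j_0$. ∎

Let $\alpha m$ be a most likely value of $f$ among loops of length $m$ at $u$, and put $g(w)=f(w)-\alpha|w|$.

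A *route* is a triple of consecutive walks, from $s_1$ to $v$, from $v$ to $u$, and from $u$ onward, whose total length is congruent to $H$ modulo $m$. Its weight and $g$-value are those of the concatenation. It is *short* if its length is at most $4Sm$.

**Claim 4 (padding).** *For some number $x$, the short routes with $g\ne x$ have total weight $\preceq\delta$.*

*Proof.* Apply Claim 3 with $k=\lfloor H/m\rfloor-4S-1$, which is nonnegative because $H\ge5S^2$. Take a loop $\lambda$ of length $j_0m$ at $v$, and a short route $R$ with $g(R)\ne-\alpha H-g(\lambda)$.

Insert $\lambda$ at the first cut of $R$. At the second cut, insert $j=(H-|R|)/m-j_0$ loops of length $m$. The result has length exactly $H$, and $1\le j\le4S+1+8\Lambda$.

The choices of these $j$ loops that make the total of $f$ nonzero have probability at least $(H^{-3}/2)^j$. Indeed, if the value $\alpha m$ has conditional probability at least $1/2$, let all $j$ loops take that value. Otherwise, whatever the first $j-1$ loops are, the last avoids the single cancelling value with conditional probability at least $1/2$.

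A trajectory arises in at most $H^3$ ways, since the three lengths in $R$ determine the decomposition. Therefore
$$\sum_\lambda p(\lambda)\operatorname{wt}\{R\text{ short}:g(R)\ne-\alpha H-g(\lambda)\}\preceq\delta.$$
Since $\sum_\lambda p(\lambda)\ge e^{-8\Lambda}/(8\Lambda+1)$, some $\lambda$ gives the claim. ∎

**Claim 5 (shortening).** *The routes of all lengths with $g\ne x$ have total weight $\preceq\delta$.*

*Proof.* Lift each walk to the $Sm$ vertices (state, time modulo $m$), and let $\operatorname{LE}(w)$ be its chronological loop erasure there. This operation preserves the endpoints and the length modulo $m$, and $|\operatorname{LE}(w)|<Sm$. We first show that
$$\operatorname{wt}\{w:\operatorname{LE}(w)=\sigma\}\le H^S\operatorname{wt}(\sigma).\tag{6}$$

Let $Q$ be the lifted weight matrix, namely $zM$ tensored with the cyclic shift on $\mathbb Z_m$. List the vertices $\xi_0,\xi_1,\dots$, beginning with those of $\sigma$ in order. Let $Q_i$ be $Q$ with $\xi_0,\dots,\xi_{i-1}$ deleted.

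A walk with erasure $\sigma$ is obtained by inserting, at each $\xi_i$ on $\sigma$, a lifted loop that avoids the earlier vertices. By Cramer's rule, such loops have total weight $\det(I-Q_{i+1})/\det(I-Q_i)\ge1$. The product of these ratios over all vertices is $1/\det(I-Q)$. Multiplying eigenvalues over the $m$-th roots of unity gives
$$\det(I-Q)=\det(I-z^mM^m)\ge(1-z)^S=H^{-S}.$$
This proves (6).

Now take a route with $g\ne x$, and erase each of its three pieces. If the result has $g\ne x$, keep it.

Otherwise, erasure changes the $g$-value of some piece $w$. Write $w=w'ew''$, where $e$ is one transition and $w'e$ is the shortest prefix whose $g$-value is changed by erasure. The walks
$$\operatorname{LE}(w')\,e\,\operatorname{LE}(w'')\qquad\text{and}\qquad\operatorname{LE}(w'e)\operatorname{LE}(w'')$$
have different $g$-values. Together with the erasures of the other two pieces, one of them gives a route with $g\ne x$.

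In every case we reach a short route with $g\ne x$ by at most four erasures. Given that short route, there are at most $7H$ choices of the case and the splitting position. By (6), each choice accounts for at most $H^{4S}$ times its weight. Claim 4 completes the proof. ∎

Let $\mathcal W$ be the set of walks from $s_1$ that visit $v$ and have length congruent to $H$ modulo $m$. Let $\mathcal B=\{w\in\mathcal W:g(w)\ne-\alpha H\}$.

**Claim 6.** *$\operatorname{wt}(\mathcal B)\preceq\delta$.*

*Proof.* Consider detours made of $m$ round trips $v\to u\to v$ with legs of lengths $t_1$ and $t_2$. Their common length is divisible by $m$, and their total weight is at least $(H^{-6}/4)^m$.

Insert a detour into $w\in\mathcal W$ at its first visit to $v$. Cutting there and $t_1$ steps later gives a route, which determines both $w$ and the detour. Averaging Claim 5 over detours yields a number $x'$ with $\operatorname{wt}\{w\in\mathcal W:g(w)\ne x'\}\preceq\delta$.

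If $x'=-\alpha H$, we are done. Otherwise this set contains every length-$H$ trajectory that visits $v$ and has $f=0$. Those trajectories have weight at least $(1/\Lambda-\delta)/4$, so $1\preceq\delta$. The claim then follows from $\operatorname{wt}(\mathcal B)\le H$. ∎

**Embedding the target policy.** A randomized policy is a mixture of deterministic ones, and the event $\mathcal E$ does not depend on the policy. It therefore suffices to prove $\mathbb P_\pi(\mathcal E)\preceq\operatorname{wt}(\mathcal B)$ for every deterministic $\pi$.

Let $\mathcal L(s,a)$ be the set of loops at $s$ that never use the pair $(s,a)$, and let $L(s,a)$ be its weight. Let $G(s)\ge\nu(s)$ be the weight of all loops at $s$.

Split loops into first returns. Those that begin with $a$ have weight at most $\mu(a\mid s)$, so $1/L(s,a)\le1/G(s)+\mu(a\mid s)$. By (3),
$$\mu(a\mid s)L(s,a)\ge\exp\big(-4/\bar d(s,a)\big).\tag{7}$$

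For $\tau\in\mathcal E$ following $\pi$, choose loops $\lambda_h\in\mathcal L(s_h,a_h)$. Let $\tau[\lambda]$ be the walk with $\lambda_h$ inserted before step $h$. By (7) and $\operatorname{cost}(\tau)\le\Lambda$,
$$\sum_{\tau,\lambda}\operatorname{wt}(\tau[\lambda])\ge\tfrac14e^{-4\Lambda}\,\mathbb P_\pi(\mathcal E).\tag{8}$$
The map $(\tau,\lambda)\mapsto\tau[\lambda]$ is injective. Reading from the left, $\lambda_h$ ends just before the next use of $(s_h,\pi_h(s_h))$.

Any $m$ integers have a nonempty subset whose sum is divisible by $m$. We can thus partition the $H$ loops into blocks and a remainder. Each block has at most $m$ loops and total length divisible by $m$, and the remainder has fewer than $m$ loops.

Replace the loops in the remainder by empty loops. The resulting walk lies in $\mathcal W$. If its $g$-value is $-\alpha H$, then some block has nonzero $g$-value, because $g(\tau)\ne-\alpha H$. In that case, empty that block too.

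So emptying fewer than $2m$ loops always gives a walk $\tau[\lambda']\in\mathcal B$. Undoing one deletion requires choosing one of $H$ positions and a loop from a set of weight at most $H$. By injectivity, the left side of (8) is at most $(1+H^2)^{2m}\operatorname{wt}(\mathcal B)$. With Claim 6, this gives $\mathbb P_\pi(\mathcal E)\preceq\delta$. ∎

### A.4 Proof of Theorem 1

**Upper bounds.** Apply Fact 1 and Lemma 2 to $f=r-r^\star$ to obtain (1). Use (a) when $H\le4K$. Otherwise use (c) when $H\ge5S^2$, and (b) when $H<5S^2$.

**Reduction for the lower bounds.** Put $B=(C-1)/(6\varepsilon)$. We may assume $B\ge512$, and for $A=2$ we have $K/24\le SB\le K$.

Both constructions below contain deterministic transitions $y\to y'\to\bot$, where $\bot$ is absorbing and $y'$ is reachable only from $y$. Each provides a policy $\pi$ with
$$\bar C(\pi)\le B,\qquad d_H^\pi(y)=1,\qquad\delta:=d_H^\mu(y)\le e^{-c\psi}.\tag{9}$$
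Wherever the action has no effect, both $\pi$ and $\mu$ play the first action.

Let $\pi'$ be the Markov policy with occupancies $6\varepsilon d_h^\pi+(1-6\varepsilon)d_h^\mu$. Then $\bar C(\pi')\le C$ and $d_H^{\pi'}(y)=6\varepsilon+(1-6\varepsilon)\delta$.

- For evaluation, take $r^+=\mathbf 1_y$ and $r^-=\mathbf 1_{y'}$. The two values of $\pi'$ differ by at least $6\varepsilon$.
- For optimization, take $r^\pm=\frac12\pm\frac12(\mathbf 1_y-\mathbf 1_{y'})$, so that $J_{r^\pm}(\hat\pi)=(H\pm d_H^{\hat\pi}(y))/2$. Competing with $\pi'$ under $r^+$ requires $d_H^{\hat\pi}(y)\ge4\varepsilon+(1-6\varepsilon)\delta$. Competing with $\mu$ under $r^-$ requires $d_H^{\hat\pi}(y)\le2\varepsilon+\delta$. These conditions conflict when $\delta<1/3$.

In both cases the learner must distinguish $r^+$ from $r^-$. Their totals agree unless $s_H=y$, so the two data distributions are within total variation distance $n\delta$. Hence $n\ge1/(2\delta)$. Since $\psi$ exceeds a large constant, it remains to establish (9).

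**Construction I: exponent $\min\{H,K\}$.** Let $k=\min\{S-3,\lfloor H/8\rfloor\}$. The episode starts at the head of a chain of $k$ states leading to $y$. At each of them the agent can stay or advance.

Under $\mu$, the number of stays at each state is geometric with mean $\kappa=4H/(Bk)$. The policy $\pi$ divides its first $H-1$ steps as evenly as possible among the $k$ states, and reaches $y$ at step $H$.

Let $Z$ be the total number of stays in an untruncated run of $\mu$. As $\mathbb EZ\le H/8$, the run reaches $y$ by step $H/2$ with probability at least $1/2$. So $y$ and every advance pair have $\bar d^\mu\ge1/2$.

After reaching a chain state by step $H/2$, the run makes at least $\kappa/2$ stays there within the horizon, in expectation. So every stay pair has $\bar d^\mu\ge\kappa/4$. The policy $\pi$ uses such a pair at most $H/k$ times, which gives $\bar C(\pi)\le B$.

Finally, $s_H=y$ requires $Z=H-1-k\ge H/2$. Since $\mathbb E\,(1+1/(2\kappa))^Z=2^k$,
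$$\log\frac1\delta\ge\frac H2\log\Big(1+\frac{Bk}{8H}\Big)-k\log2.$$
By concavity, $k\le H/8$ and $B\ge64$, the first term is at least $4k\log2$. Thus $\log(1/\delta)\gtrsim\min\{H,Bk\}\gtrsim\min\{H,K\}$.

**The board.** For integers $k\ge1$ and $\ell\ge4k$, the *board* has states $(x,t)$ with $0\le x\le k+1$ and $0\le t\le\ell$. The states with $1\le x\le k$ form the *belt*. Each step increases $t$ by one, and changes $x$ as follows:

- On the belt, the action *hold* keeps $x$ and the action *slip* increases it by one. The policy $\mu$ chooses uniformly.
- From $x=0$, the state moves to $x=1$ with probability $1/\ell$, and otherwise keeps $x=0$.
- From $x=k+1$, the state keeps $x=k+1$.

A pass through the board *succeeds* if it is on the belt at $t=\ell$, and *fails* otherwise.

**Claim 7.** *Under $\mu$, a pass started on the belt succeeds with probability at most $e^{-\ell/8}$. If a pass starts at $(0,0)$ with probability at least $1/16$, and at each belt state $(x,0)$ with probability at least $1/(16k)$, then it visits each belt state with probability at least $1/(32\ell)$.*

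*Proof.* Success from the belt requires fewer than $k\le\ell/4$ slips in $\ell$ fair tosses. Hoeffding's inequality gives the first statement.

Let $p(x,t)$ be the probability of visiting $(x,t)$. Then $p(0,t)\ge(1-1/\ell)^\ell/16\ge1/64$. Moreover,
$$p(1,t+1)=\frac{p(1,t)}2+\frac{p(0,t)}\ell,\qquad p(x,t+1)=\frac{p(x,t)+p(x-1,t)}2\quad(2\le x\le k).$$
The second statement follows by induction on $t$. ∎

**Construction II: exponent $\sqrt{KH}$ for $K\le H\le S^2/100$.** Set
$$\rho=\lfloor B/128\rfloor,\quad k=\big\lfloor\sqrt{S/(8\rho)}\big\rfloor,\quad\ell=\rho k,\quad m=\lceil\sqrt H\rceil,\quad L=\Big\lfloor\frac{H-2}{m+1}\Big\rfloor.$$
From $SB\le H\le S^2/100$ we get $k\ge1$, $4k\le\ell\le m-2$ and $\ell\gtrsim\sqrt{SB}$. Also $2\le L<m$ and $L\gtrsim\sqrt H$.

A *corridor* is a deterministic path of states. To *enter the belt* means to move to a uniformly random belt state with $t=0$. A *lap* is a pass through the board followed by a corridor. The MDP has three corridors:

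- The episode starts in a corridor of $H-1-L(m+1)\in[1,m+1]$ states, and then enters the belt.
- A successful pass leads to a corridor of $m-\ell$ states. At its last state the agent either exits to $y$ or enters the belt again. The policy $\mu$ exits with probability $1/(2L)$.
- A failed pass leads to a corridor of $m-\ell-1$ states. From there the agent moves to $(0,0)$ with probability $1/2$, and otherwise enters the belt.

There are at most $k\ell+k+3m+5\le S$ states. A successful lap takes $m+1$ steps and a failed lap takes $m$. The policy $\pi$ always holds and exits after lap $L$, so it reaches $y$ at step $H$.

*Rarity.* Suppose a run reaches $y$ at step $H$ after $a$ failed and $b$ successful laps. Then $am+b(m+1)=L(m+1)$, so $m+1$ divides $a$. Since $L<m$, this forces $a=0$. All $L$ laps must therefore start on the belt and succeed. By Claim 7,
$$\log(1/\delta)\ge\ell L/8\gtrsim\sqrt{KH}.$$

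*Coverage.* The first $L$ laps fit within the horizon. Under $\mu$, each takes place with probability at least $1/2$. From any starting state, a lap fails with probability at least $1/4$. So each of laps $2,\dots,L$ satisfies the hypothesis of Claim 7, which gives the following bounds on the pairs that $\pi$ uses.

| Pair | $\bar d^\pi$ at most | $\bar d^\mu$ at least |
|---|---|---|
| Initial corridor | $1$ | $1$ |
| Belt | $L/k$ | $L/(128\ell)$ |
| Success corridor, except the exit | $L$ | $Lk/(128\ell)$ |
| The exit, and $y$ | $1$ | $k/(128\ell)$ |

Hence $\bar C(\pi)\le128\ell/k\le B$, and (9) holds. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 3

Use the board with $\ell=H-3$ and $k=\lfloor\ell/4\rfloor$. A successful pass leads to $y$. A failed pass and the state $y$ both lead to an absorbing state. At $s_1$, the policy $\mu$ chooses uniformly among three actions:

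1. Enter the belt.
2. Move through one extra state to $(0,0)$.
3. Follow a separate corridor that reaches $y$ at step $j$.

Let $e$ be the state-action pair used at step $i$ on the third path. Take $r^+=\mathbf 1_y$ and $r^-=\mathbf 1_e$.

The policy $\pi$ takes the first action and always holds. It reaches $y$ at step $H$, so its values under the two rewards are $1$ and $0$. Passes begun by either of the first two actions fit within the horizon. Claim 7 therefore gives $\bar C(\pi)\le\max\{3,64\ell/k\}\le448$.

After the second action, the episode ends before it can reach $y$. After the third, the rewards of steps $i$ and $j$ sum to one under both models, and all other rewards vanish. The labels thus differ only if the first action is followed by a successful pass. This event has probability $\delta\le e^{-\ell/8}/3$, so $n\ge1/(2\delta)\ge e^{\ell/8}$. ∎

### B.2 Proof of Proposition 4

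Let $f=r-r^\star$, and let $F_h$ be the sum of $f$ over the first $h$ steps. The model $r$ mislabels a fresh episode with probability $\delta=\sum_hq(h)\,\mathbb P_\mu(F_h\ne0)$. If $f(s_h,a_h)\ne0$, then $F_{h-1}\ne0$ or $F_h\ne0$. Hence
$$\mathbb P_\pi(f(\tau)\ne0)\le\sum_{(s,a):f(s,a)\ne0}\bar d^\pi(s,a)\le C\sum_h\mathbb P_\mu\big(f(s_h,a_h)\ne0\big)\le\frac{2C\delta}{\min_hq(h)}.$$
Fact 1 now gives (1).

If $q(h)=0$ for some $h<H$, every observed total contains both or neither of steps $h$ and $h+1$. The data can then be simulated from those of Theorem 3 with $(i,j)=(h,h+1)$. ∎
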